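# Optimality of posted ticket prices under linear vertical demand with logit taste shocks

Claude

*Autonomous unpublished manuscript*

A box office can post one price per seat category, but it can also ration seats, sell tickets whose section is drawn by lottery, or change prices as seats run out. We ask whether any of this raises revenue when categories are both vertically and horizontally differentiated. Demand follows the mixed logit model of Li, Geng and Natarajan (2024), in which each customer has a private sensitivity to quality and an independent Gumbel shock for every alternative. Customers are risk neutral. We take their sensitivity to be spread uniformly below its upper limit, with no lower cutoff, so that demand without the shocks is linear. For any number of categories, any qualities and any strength of the shocks, we prove that posted prices earn at least as much as *every* incentive-compatible, individually rational mechanism with the same sales. Consequently, revenue is strictly concave in sales at all sales levels, and capacity-constrained pricing is a convex program whose solution is optimal among all mechanisms. Its markups over the shadow prices of capacity are increasing and concave in quality. Under ceilings on the average and the lowest price, any KKT point with markups of this shape is optimal among all mechanisms that honor the ceilings. If sensitivity is instead uniform on $[0,1]$, the capacity-constrained prices remain optimal up to an error that is exponentially small in the ratio of the lowest quality to the shock strength, provided this ratio is at least two. Some error is unavoidable: for every nondegenerate bounded distribution of sensitivity, lotteries strictly raise revenue in some instance.

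Key words: live entertainment events; multi-product pricing; mixed logit; multidimensional screening; hidden convexity

## 1. Introduction

Seats at a live event differ in two ways. Some are better for everyone, although customers disagree on what the improvement is worth. Seats also appeal to personal tastes that no ranking captures. A manager who sells a fixed stock of them must find the best prices, and must also decide whether a price list is the right instrument at all.

Li, Geng and Natarajan (2024) formulate the first task as the *Event Ticket Pricing* (ETP) problem. Their utility function contains both kinds of differentiation. Finding the resulting mixed logit model intractable, they analyze its two extremes: vertical demand with uniform quality sensitivity, and multinomial logit (MNL) demand. They leave richer logit models and stock-out substitution open.

Both tasks are hard between the extremes. Under logit mixtures, revenue need not be concave in sales, so first-order conditions do not certify optimality. The choice of instrument is a screening problem with one private value per category, and the solutions of such problems often involve lotteries. This paper settles both questions for linear vertical demand with logit shocks, that is, for uniform sensitivity with no lower cutoff.

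First, we show that posted prices maximize revenue among all mechanisms with the same sales (Theorem 1). There is no restriction on the number of categories, the spacing of qualities, the strength of the shocks or the level of sales. The theorem also bounds from below the revenue lost by any other allocation, and it implies strict concavity of revenue in sales.

Second, we add the constraints of the ETP problem. With capacities alone, the first-order conditions have a unique solution, and no mechanism beats it. In a large market with arrival order independent of tastes, this includes time-varying prices and stock-out substitution. With price ceilings our result is conditional: a KKT point is globally optimal if its markups are nondecreasing and concave in quality. We show that this holds for sufficiently mild ceilings when the lowest category would otherwise have spare seats.

Finally, we examine the lower cutoff. For sensitivity uniform on $[0,1]$, we obtain optimality up to an explicit, exponentially small error once the lowest quality is at least twice the shock strength. We also show that exact optimality in all instances is impossible for any nondegenerate bounded distribution.

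Section 2 discusses related work and Section 3 states the model. Section 4 contains the main results, Section 5 treats stock-outs and bounded sensitivities, and Section 6 concludes. Proofs are collected in the Appendix.

## 2. Literature Review

The first related stream is choice-based pricing. MNL revenue is not concave in prices (Hanson and Martin 1996), but it is concave in sales (Dong et al. 2009), as is nested logit revenue under suitable conditions (Li and Huh 2011). Akçay et al. (2010) treat vertical and MNL demand separately. For logit mixtures, Li et al. (2019) show that both concavity and equal markups can fail. Later work is largely algorithmic and concerns finitely many segments (van de Geer and den Boer 2022, Pham and Mai 2026). Our markup equation is the usual mixed logit first-order condition; see Morrow and Skerlos (2011).

The second stream is screening. A posted price is optimal for one good (Myerson 1981, Riley and Zeckhauser 1983). With purely vertical seats, rationing and opaque tickets help only when revenue is not concave (Loertscher and Muir 2022). With several private values, lotteries can help even for two goods (Thanassoulis 2004, Pavlov 2011), and with correlated values the gain can be unbounded (Briest et al. 2015). Haghpanah and Hartline (2014) give conditions under which a single uniform price is optimal. El Housni et al. (2025) show that one opaque product, valued at an order statistic of its components, adds nothing to optimal MNL prices. To our knowledge, no earlier work finds the optimal mechanism when logit shocks are combined with a random coefficient on quality.

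Our proof borrows three ideas. Following Manelli and Vincent (2006), we test a price schedule separately on the buyers of each product; general dual conditions appear in Rochet and Choné (1998) and Daskalakis et al. (2017). We compare distributions by the cut criterion of Karlin and Novikoff (1963). Our counterexample uses the lottery perturbation of Thanassoulis (2004). The new steps are the concavity of markups in quality and the reduction of the screening problem to an inequality on intervals of sensitivities.

## 3. Problem Formulation

There are $N$ categories with qualities $q_1>\dots>q_N>0$. Alternative $0$ is staying home, with $q_0=p_0=0$. A risk-neutral customer wants at most one ticket and values category $j$ at

$$v_j=\theta q_j+\mu(\zeta_j-\zeta_0).\tag{1}$$

Here $\mu>0$, and $\zeta_0,\dots,\zeta_N$ are standard Gumbel variables, independent of each other and of $\theta$. We choose the unit of money so that $\mu=1$, except in the statement of Proposition 3.

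**Demand.** Except in Section 5.2, $\theta$ is spread over $\Theta=(-\infty,1]$ with density one. Unlabeled integrals are over $\Theta$ with respect to $d\theta$. The population is infinite, but demand is finite. Without shocks, customers with $\theta<0$ never buy at nonnegative prices, so we recover exactly the vertical demand of Li, Geng and Natarajan (2024). With shocks, some of them do buy. At prices $p\in\mathbb R^N$, define

$$Z(\theta)=\sum_{k=0}^Ne^{\theta q_k-p_k},\qquad s_k(\theta)=\frac{e^{\theta q_k-p_k}}{Z(\theta)},\qquad \bar q(\theta)=\sum_k q_ks_k(\theta).$$

Sales are $\alpha_j(p)=\int s_j$ for $j\ge1$, and revenue is $R(p)=p\cdot\alpha(p)$. Note that $s_k'=s_k(q_k-\bar q)$, that $\bar q$ is strictly increasing, and that $\bar q(-\infty)=0$.

**Mechanisms.** A *menu* is a closed set of options $(\ell,t)$, where $\ell$ is a probability vector on $\{0,\dots,N\}$ and $t$ is an expected payment. Payments are bounded below, and the menu contains $(e_0,0)$, where $e_k$ denotes a unit vector. Each customer maximizes $\sum_{j\ge1}\ell_jv_j-t$. A best option exists, and it is almost surely unique because her surplus is convex in $v$. Every incentive-compatible, individually rational mechanism is equivalent to a menu, namely the closure of its set of outcomes together with $(e_0,0)$. The sales and revenue of a menu are

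$$a_j=\int\mathbb E[\ell_j\mid\theta]\quad(j\ge1),\qquad \mathcal R=\int\mathbb E[t\mid\theta].$$

Revenue is well defined in $[-\infty,\infty)$ because $\mathbb E[t\mid\theta]\le\log(1+\sum_{j\ge1}e^{\theta q_j})$. A menu *lists* category $j$ at price $\tilde p_j$ if it contains $(e_j,\tilde p_j)$.

**Constraints.** Given capacities $\beta_j>0$, the three constraint classes are

$$a_j\le\beta_j\ \ \textbf{(Cap)},\qquad \frac1N\sum_j\tilde p_j\le\bar P\ \ \textbf{(AveP)},\qquad \tilde p_N\le U_N\ \ \textbf{(CeilN)}.$$

When the last two are imposed, a menu must list every category. It may add any other options.

## 4. Pricing under Mixed Demand

### 4.1. The Shape of Markups

Fix $p$. For a markup vector $m=(m_0,\dots,m_N)$ with $m_0=0$, set

$$g(\theta)=\sum_km_ks_k(\theta),\qquad d_k(\theta)=m_k-1-g(\theta)\quad(0\le k\le N).$$

For $z>0$, let $\pi_z$ be the probability density on $\Theta$ proportional to $e^{z\theta}/Z(\theta)$, and let $\hat g(z)=\int g\,\pi_z$. Thus $\pi_{q_j}=s_j/\alpha_j$ describes the buyers of category $j$. If unit costs are $c=p-m$, the derivative of profit with respect to $p_j$ is

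$$\lambda_j:=-\int s_jd_j=\alpha_j\,\big(1+\hat g(q_j)-m_j\big),\qquad j\ge1.\tag{2}$$

Call $m$ *quality-concave* if the piecewise linear function $M$ on $[0,q_1]$ with $M(q_k)=m_k$ is concave and nondecreasing. For a probability density $n$ on $\Theta$, specified pointwise, let

$$\Phi(n)=n(1)+\int\bar q\,n.$$

Integrating $\pi_z'=(z-\bar q)\pi_z$ gives $\Phi(\pi_z)=z$. This identity is the main use of the assumption on $\theta$.

**LEMMA 1.** *Let $m$ be quality-concave.*

*(1) The function $\hat g$ is nonnegative, nondecreasing and concave on $(0,\infty)$.*

*(2) If a probability density $n$ is proportional to $s_j\mathbf 1_I$ for some $0\le j\le N$ and some interval $I\subseteq\Theta$, then $\int g\,n\ge\hat g(\Phi(n))$.*

**LEMMA 2.** *For every $p$, the equations $\lambda_1=\dots=\lambda_N=0$ have a unique solution $m(p)$. The slopes of its interpolation $M$ are positive and strictly decreasing.*

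Lemma 2 replaces the equal-markup rule of MNL demand. At any stationary prices, and for any costs, better seats carry higher markups, while the markup per unit of quality falls.

### 4.2. Posted Prices versus All Mechanisms

To compare a menu with posted prices $p$, let $u_k=\theta q_k+\zeta_k-p_k$. Let $J$ maximize $u_k$, and let $y_k=u_J-u_k\ge0$ be the customer's regret from alternative $k$. Let $w$ be her surplus under the menu minus her surplus under $p$. Finally, let $\psi(y)=y-1+e^{-y}$, which is positive for $y>0$.

**LEMMA 3.** *For any menu, any $p$, any $m$ with $m_0=0$ and any $\theta\in\mathbb R$, with $c=p-m$,*

$$\mathbb E[t-c\cdot\ell\mid\theta]-g(\theta)=\mathbb E\Big[d_Jw+\sum_kd_k\ell_k(1-e^{-y_k})-\sum_k\ell_k\psi(y_k)\ \Big|\ \theta\Big].\tag{3}$$

The left side is the profit that the menu gains over posted prices from customers of sensitivity $\theta$. The last term on the right is a loss from misallocation. The other terms can have either sign for a given $\theta$. The next lemma controls them along the level curves of $w$.

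**LEMMA 4.** *Let $m$ be quality-concave with $\lambda\ge0$, and fix $0\le j\le N$. Let $T:\Theta\to(0,\infty)$ be locally Lipschitz. Let $\epsilon(\theta)$ be a measurable probability vector on $\{0,\dots,N\}\setminus\{j\}$ such that $T'=T(\bar q-\epsilon\cdot q)$ almost everywhere. Then*

$$\int s_j\,e^{-T}\,(d_j+T\,\epsilon\cdot d)\le0.$$

Write $\mathcal L=\int\mathbb E[\sum_k\ell_k\psi(y_k)\mid\theta]\ge0$ for the total misallocation loss.

**LEMMA 5.** *Let $m$ be quality-concave with $\lambda\ge0$, and let $c=p-m$. Consider any menu with finite sales that lists, at some price $\tilde p_j$, each category $j$ with $\lambda_j>0$. Then*

$$\mathcal R\le R(p)+c\cdot(a-\alpha(p))+\sum_{j:\lambda_j>0}\lambda_j(\tilde p_j-p_j)-\mathcal L.\tag{4}$$

By Lemma 2, the hypotheses can be met at every price vector with $\lambda=0$. This gives our main result.

**THEOREM 1.** *In the model of Section 3, for every $p\in\mathbb R^N$ and every menu with finite sales,*

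$$\mathcal R\le R(p)+\big(p-m(p)\big)\cdot\big(a-\alpha(p)\big)-\mathcal L.\tag{5}$$

*(1) Every $a\in(0,\infty)^N$ is the sales vector of exactly one price vector. No menu with sales $a$ earns more than these prices, and a menu that earns as much gives almost every customer the same alternative.*

*(2) Posted-price revenue is a strictly concave function of sales on all of $(0,\infty)^N$, with gradient $p-m(p)$.*

The theorem reduces a screening problem with $N$ private values to the choice of a sales vector. It applies under any cost or constraint that depends only on sales, including flexible allocation of capacity among categories.

### 4.3. Optimization with Capacity Constraints

**PROPOSITION 1.** *Under (Cap) alone, exactly one price vector $p^*$ satisfies*

$$\alpha(p)\le\beta,\qquad p\ge m(p),\qquad p_j=m_j(p)\ \text{ whenever }\alpha_j(p)<\beta_j.\tag{6}$$

*It maximizes revenue among all menus that satisfy (Cap). Moreover, $\alpha_j(p^*)=\min\{\beta_j,e^{\Psi(q_j)}\}$ for a convex function $\Psi$. If the points $(q_j,\log\beta_j)$ lie on a concave curve, as they do for equal capacities, the categories that do not sell out are consecutive.*

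The vector $p^*-m(p^*)$ contains the shadow prices of capacity. The last statement is the counterpart of the sold-out threshold of Li, Geng and Natarajan (2024). Here there are at most two thresholds, and any spare seats lie between them.

### 4.4. Optimization with All Three Constraint Classes

At a KKT point $p$ of the full pricing problem, let $c\ge0$ be the multipliers of (Cap). We call $p-c$ the *net markups*.

**PROPOSITION 2.** *Impose (Cap), (AveP) and (CeilN).*

*(1) A KKT point whose net markups are quality-concave maximizes revenue among all menus that satisfy the constraints.*

*(2) Suppose category $N$ does not sell out at $p^*$. Then there is an $\eta>0$ such that a KKT point of this kind exists whenever $\bar P\ge\frac1N\sum_jp_j^*-\eta$ and $U_N\ge p_N^*-\eta$.*

Part (1) certifies global optimality through a comparison of $N$ slopes, although the price restrictions need not be convex in sales. We make no claim when the comparison fails.

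## 5. Additional Considerations

### 5.1. Stock-Outs and Time-Varying Prices

Suppose that the market is large, that customers arrive in an order independent of their tastes, and that each chooses among the options available on arrival. Every customer then faces a menu drawn independently of her type. This covers time-varying prices, rationing and stock-out substitution. Averaging (5) over menus at $p=p^*$, and using (6), shows that no such policy earns more than $R(p^*)$ within the capacities. Absent price restrictions, ignoring stock-out substitution therefore costs nothing.

### 5.2. A Lower Cutoff on Sensitivity

Now let $\theta$ have density one on $[-K,1]$. The case $K=0$ is the uniform distribution of Li, Geng and Natarajan (2024).

**PROPOSITION 3.** *Let $K\ge0$ and $q_N\ge2\mu$, and impose (Cap) alone. The prices $p^*$ of Proposition 1 are feasible in the truncated market. No feasible menu in that market earns more than they do by more than*

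$$\tfrac12N\mu\,e^{-(K+1/2)\,q_N/\mu}.$$

The bound does not involve the capacities or the gaps between qualities, so the shocks may well dominate the choice among seats. For $K=0$, five categories and $q_N=20\mu$, it is below $1.2\times10^{-4}\mu$.

**PROPOSITION 4.** *Let $\theta$ have any nondegenerate probability distribution $F$ with bounded support. Take $N=3$, fix $q_1>0$, and impose no constraints. For all sufficiently small $q_2>q_3>0$, every optimal price vector is strictly improved by adding an even lottery between categories 2 and 3.*

Thus Theorem 1 cannot hold for all qualities under any such distribution. The gain comes from categories whose quality is barely above that of staying home.

## 6. Concluding Remarks

With linear vertical demand and logit shocks, a convex program yields the optimal way to sell a fixed stock of seats, and that way is a price list. The reason is that stationary markups are concave in quality.

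Three questions remain open. The first is which other taste densities without a lower cutoff have the same property. The second is the range of qualities for which posted prices are exactly optimal when sensitivity is uniform on $[0,1]$. The third is the form of the optimal mechanism when tight price ceilings destroy the concavity of markups.

## Appendix A: Proofs of Statements

We use the following form of the cut criterion. Let $\nu$ be a finite signed measure on a compact interval, with total mass zero and nonnegative first moment. Suppose $\nu\ge0$ on a subinterval $A$ and $\nu\le0$ off $A$. Then $\int G\,d\nu\ge0$ for every concave, nondecreasing, Lipschitz $G$.

To see this, let $G_0$ be the chord of $G$ through the endpoints of $A$, or a nondecreasing supporting line if $A$ is a point. (If $A$ is empty, then $\nu=0$.) We have $G\ge G_0$ on $A$ and $G\le G_0$ off $A$. Hence $\int G\,d\nu\ge\int G_0\,d\nu\ge0$.

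**Proof of Lemma 1.** *Step 1: $g$ is a concave function of $\bar q$.* Define $G$ on $[0,\bar q(1)]$ by $g=G(\bar q)$ and $G(0)=0$. Take $\theta'<\theta<\theta''$, and choose $\gamma\in(0,1)$ with $\bar q(\theta)=\gamma\bar q(\theta')+(1-\gamma)\bar q(\theta'')$. Let $\nu$ put mass

$$s_k(\theta)-\gamma s_k(\theta')-(1-\gamma)s_k(\theta'')$$

at $q_k$. Its total mass and first moment vanish. The ratio $[\gamma s_k(\theta')+(1-\gamma)s_k(\theta'')]/s_k(\theta)$ is a positive combination of two exponentials in $q_k$, and is therefore convex in $q_k$. So $\nu\ge0$ on an interval and $\nu\le0$ off it. The cut criterion applied to $M$ gives $g(\theta)\ge\gamma g(\theta')+(1-\gamma)g(\theta'')$.

Next, $g'$ is the covariance of $m_k$ and $q_k$ under $s(\theta)$, so $g'\ge0$. Also $0\le g\le(m_N/q_N)\bar q$. Thus $G$ is concave, nondecreasing and Lipschitz.

*Step 2: a comparison.* Let $n,\tilde n$ be probability densities such that $\Phi(n)=\Phi(\tilde n)$ and $A=\{n\ge\tilde n\}$ is an interval. We claim that $\int gn\ge\int g\tilde n$.

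If $1\in A$, then $n-\tilde n$ changes sign at most once, from negative to nonnegative, and the claim follows because $g$ is nondecreasing. If $1\notin A$, then

$$\int\bar q\,(n-\tilde n)=\tilde n(1)-n(1)>0.$$

The claim then follows from the cut criterion, applied to $G$ and the image of $(n-\tilde n)\,d\theta$ under $\bar q$.

*Step 3.* For part (1), let $z=\gamma z'+(1-\gamma)z''$, $n=\pi_z$ and $\tilde n=\gamma\pi_{z'}+(1-\gamma)\pi_{z''}$. Both densities have $\Phi=z$, and $\tilde n/n$ is convex in $\theta$. Step 2 shows that $\hat g$ is concave. It is nonnegative, and a nonnegative concave function on $(0,\infty)$ is nondecreasing.

For part (2), take $\tilde n=\pi_z$ with $z=\Phi(n)>0$. The ratio $n/\tilde n$ is an exponential times $\mathbf 1_I$, so $\{n\ge\tilde n\}$ is an interval and Step 2 applies. Q.E.D.

**Proof of Lemma 2.** By (2), the equations read

$$m_j=1+\hat g(q_j)=1+\sum_{k\ge1}\Gamma_{jk}m_k,\qquad \Gamma_{jk}=\int s_k\pi_{q_j}>0.$$

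The row sums of $\Gamma$ equal $1-\int s_0\pi_{q_j}<1$. The right side is therefore a contraction, with a unique fixed point.

If $m$ is quality-concave, Lemma 1 shows that the function equal to $0$ at $z=0$ and to $1+\hat g(z)$ for $z>0$ is concave and nondecreasing. So the contraction preserves quality-concavity. The quality-concave vectors form a closed set containing $0$, and hence include the fixed point.

At the fixed point, $m_j\ge1>m_0$, so $g$ is strictly increasing. Thus $\hat g(z)<g(1)$, while $\hat g(z)\to g(1)$ as $z\to\infty$. Being real analytic, bounded and nonconstant on $(0,\infty)$, $\hat g$ is not affine on any interval. It is therefore strictly concave and strictly increasing, which gives the claim about the slopes. Q.E.D.

**Proof of Lemma 3.** For $x\in\mathbb R^{N+1}$, let $V(x)=\max(\ell\cdot x-t)$ over the menu. This function is convex and Lipschitz, and $V(x+r\mathbf 1)=V(x)+r$. Almost surely, the customer's choice is $\ell=\nabla V(u+p)$. Her gain is

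$$w=V(u+p)-\max_ku_k=V(p-y).$$

On each face $\{y\ge0:y_j=0\}$, $w$ is thus a nonincreasing Lipschitz function of $y$, with $\partial_kw=-\ell_k$ almost everywhere for $k\ne j$.

Put $c_0=0$. Since $t=\ell\cdot(u+p)-u_J-w$,

$$t-c\cdot\ell-m_J=(\ell\cdot m-m_J)-\ell\cdot y-w.\tag{7}$$

Let $W(u)=V(u+p)-\max_ku_k$. Its gradient is $\ell-e_J$ almost everywhere. By dominated convergence,

$$\mathbb E[\ell\cdot m-m_J\mid\theta]=\frac{d}{d\eta}\,\mathbb E[W(u+\eta m)\mid\theta]\Big|_{\eta=0}.$$

Given $\theta$, the variables $Ze^{-u_k}$ are independent exponentials with rates $s_k$. Hence $\Pr(J=j)=s_j$. By memorylessness, given $J=j$,

$$y_k=\log\Big(1+\frac{\xi_k}{Ts_k}\Big)\qquad(k\ne j),\tag{8}$$

where $T$ and the $\xi_k$ are independent standard exponentials.

Replacing $u$ by $u+\eta m$ changes this description only through $s$, and $\partial_\eta\log s_k=m_k-g$ at $\eta=0$. Also $\partial y_k/\partial\log s_k=-(1-e^{-y_k})$. Differentiating $\sum_js_j\,\mathbb E[w\mid\theta,J=j]$ therefore gives

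$$\mathbb E[\ell\cdot m-m_J\mid\theta]=\mathbb E\Big[(m_J-g)w+\sum_k(m_k-g)\ell_k(1-e^{-y_k})\ \Big|\ \theta\Big].$$

Substitute this into the expectation of (7), and use $\mathbb E[m_J\mid\theta]=g$ and $m_k-g=d_k+1$. Q.E.D.

**Proof of Lemma 4.** By (2) and $\lambda\ge0$, we have $m_k\le1+\hat g(q_k)$ for $k\ge1$. Since $m_0=0$ and $\hat g$ is concave and nonnegative,

$$M\le1+\hat g\quad\text{on }(0,q_1].\tag{9}$$

The functions $d_k$ are bounded, and $s_j$ is integrable for $j\ge1$. If $j=0$, then $\epsilon\cdot q\ge q_N$, while $\bar q(-\infty)=0$. In that case $T$ grows at least exponentially as $\theta\to-\infty$, and its sublevel sets are bounded. So the integral converges absolutely in all cases.

Use $e^{-T}=\int_T^\infty(h-T)e^{-h}dh$ and $Te^{-T}=\int_T^\infty Te^{-h}dh$. With $\tau=T/h$, the integral equals

$$\int_0^\infty he^{-h}\int_{\{\tau<1\}}s_j\big[(1-\tau)d_j+\tau\,\epsilon\cdot d\big]\,d\theta\,dh.$$

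It suffices to show that the inner integral is nonpositive over each component $I$ of the relatively open set $\{\tau<1\}$. Let $n=s_j\mathbf 1_I/\int_Is_j$ and

$$z=\int n\,\big[(1-\tau)q_j+\tau\,\epsilon\cdot q\big]\in(0,q_1].$$

The differential equations for $s_j$ and $T$ give

$$\big(s_j(1-\tau)\big)'=s_j\big[(1-\tau)q_j+\tau\,\epsilon\cdot q-\bar q\big].$$

The function $s_j(1-\tau)$ vanishes at the left end of $I$: either $\tau=1$ there, or that end is $-\infty$ and $j\ge1$. At the right end it vanishes if $1\notin I$, and it is at most $s_j(1)$ if $1\in I$. Integrating over $I$ yields $z\le\Phi(n)$.

Now apply Jensen's inequality, (9), and the two parts of Lemma 1, in that order:

$$\int n\big[(1-\tau)m_j+\tau\,\epsilon\cdot m\big]\le M(z)\le1+\hat g(z)\le1+\hat g(\Phi(n))\le1+\int gn.$$

Since $d_k=m_k-1-g$, this is the required inequality. Q.E.D.

**Proof of Lemma 5.** Put $\kappa_j=p_j-\tilde p_j$ if $j\ge1$ and $\lambda_j>0$, and $\kappa_j=0$ otherwise. Define

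$$B_j(\theta)=s_j\,\mathbb E\Big[d_j(w-\kappa_j)+\sum_{k\ne j}d_k\ell_k(1-e^{-y_k})\ \Big|\ \theta,\,J=j\Big].$$

We have $\int g=R(p)-c\cdot\alpha(p)$ and $\kappa_j\int s_jd_j=-\lambda_j\kappa_j$ for $j\ge1$. Integrating (3) therefore gives (4), once we prove that $\int B_j\le0$ for every $j$.

Fix $j$. Let $r_0\in[-\infty,\infty)$ be the infimum of $w-\kappa_j$ on the face $\{y\ge0:y_j=0\}$. If $j=0$ or $\lambda_j>0$, the option $(e_0,0)$ or $(e_j,\tilde p_j)$ guarantees $r_0\ge0$. Also $d_0<0$. Thus

$$\int s_jd_j\le0\ \text{ always, and }\ \int s_jd_j=0\ \text{ if }r_0<0.\tag{10}$$

*Step 1: integrability.* For $j\ge1$, (8) and the Lipschitz property give $\mathbb E[|w|\mid\theta,J=j]\le C(1+|\theta|)$ for a constant $C$, while $s_j\le e^{\theta q_j-p_j}$. All terms of $B_j$ are then absolutely integrable. For $j=0$, the term $d_0w$ is nonpositive, and the other terms are absolutely integrable because sales are finite. These facts justify the exchanges of integration below, with the value $-\infty$ allowed when $j=0$.

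*Step 2: level curves.* Represent $y$ by (8). For fixed $(\theta,T)$, $y$ has a density. So for almost every $\xi$, $w$ is differentiable at $y$ for almost every $(\theta,T)$. Fix such a $\xi$ and a number $\delta>0$, and set

$$\omega(\theta,T)=w-\kappa_j+\delta T(1-s_j),\qquad \omega_k=\ell_k(1-e^{-y_k})+\delta Ts_k>0\quad(k\ne j).$$

The function $\omega$ is locally Lipschitz, and almost everywhere

$$T\,\partial_T\omega=\sum_{k\ne j}\omega_k,\qquad \partial_\theta\omega=\sum_{k\ne j}\omega_k(q_k-\bar q).$$

As $T\to0$, every $y_k$ with $k\ne j$ tends to infinity. Since $w$ is nonincreasing, $\omega\to r_0$. Hence $\omega(\theta,\cdot)$ increases strictly from $r_0$ to $\infty$. Let $T_r(\theta)$ be its inverse at $r>r_0$, and put $T_r=0$ for $r\le r_0$.

Because of the $\delta$ term, the map $(\theta,T)\mapsto(\theta,\omega)$ is locally bi-Lipschitz, so it preserves null sets. Consequently, for almost every $r>r_0$, $T_r$ is locally Lipschitz and satisfies

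$$T_r'=T_r(\bar q-\epsilon\cdot q)\ \text{ almost everywhere},\qquad \epsilon_k=\omega_k\Big/\sum_{i\ne j}\omega_i,$$

where $\epsilon$ is evaluated at $(\theta,T_r(\theta))$.

*Step 3: integration over levels.* For a standard exponential $T$, we have $\Pr(\omega>r)=e^{-T_r}$. The substitution $r=\omega(\theta,T)$ gives $\omega_k\,dT=T\epsilon_k\,dr$. Therefore

$$\int_0^\infty e^{-T}\Big(d_j\omega+\sum_{k\ne j}d_k\omega_k\Big)dT=\int_{\mathbb R}\Big[e^{-T_r}(d_j+T_r\,\epsilon\cdot d)-\mathbf 1_{\{r<0\}}d_j\Big]dr.$$

Multiply by $s_j$ and integrate over $\theta$, first for fixed $r$. If $r\le r_0$, the result is zero for $r<0$ and equals $\int s_jd_j\le0$ for $r\ge0$. If $r>r_0$, the first term is nonpositive by Lemma 4, and the second vanishes by (10). So the total is nonpositive. Averaging over $\xi$ gives

$$\int B_j+\delta\int s_j\Big[d_j(1-s_j)+\sum_{k\ne j}d_ks_k\Big]\le0.$$

The second integral is finite, including when $j=0$. Let $\delta\to0$. Q.E.D.

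**Proof of Theorem 1.** Inequality (5) is Lemma 5 with $m=m(p)$, which is admissible by Lemma 2.

Let $S(p)=\int\log Z$. Its gradient is $-\alpha(p)$, and its Hessian is

$$H=\int\big(\operatorname{diag}(s)-ss^{\top}\big),$$

restricted to indices $1,\dots,N$. This matrix is positive definite because $s_0>0$. Also,

$$S(p)\ge\max_j\frac{(q_j-p_j)_+^2}{2q_j}.$$

So for each $a\in(0,\infty)^N$, the function $S(p)+a\cdot p$ is coercive and strictly convex. Hence $\alpha$ is a diffeomorphism from $\mathbb R^N$ onto $(0,\infty)^N$.

Taking $\alpha(p)=a$ in (5) gives $\mathcal R\le R(p)-\mathcal L$. Since $\mathcal L=0$ only if $\ell=e_J$ almost everywhere, part (1) follows.

For part (2), apply (5) to the menu that posts prices $p'\ne p$. Its sales differ from $\alpha(p)$, so $\mathcal L>0$. Thus revenue, as a smooth function of sales, has at every point a strictly supporting hyperplane with slope $p-m(p)$. Q.E.D.

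**Proof of Proposition 1.** Take $p$ with $\alpha(p)\le\beta$, and let $m=m(p)$. Since $g'=\sum_kq_ks_k(m_k-g)$ and $g(-\infty)=0$, the equations $\lambda=0$ give $g(1)=q\cdot\alpha$. Hence $m_j\le1+q\cdot\beta$. Also $\log Z(1)=\int\bar q=q\cdot\alpha$ and $Z\le Z(1)$, so $\alpha_j\ge e^{q_j-p_j-q\cdot\beta}/q_j$. Together,

$$p_j-m_j\ge q_j-1-2\,q\cdot\beta-\log(q_j\alpha_j).$$

Marginal revenue is therefore positive whenever $\alpha_j\le\alpha_{\min}$, for a sufficiently small $\alpha_{\min}>0$. A maximizer of revenue over the box $\prod_j[\alpha_{\min},\beta_j]$ thus has no lower bound active, and it satisfies (6).

For any solution $p^*$ of (6) and any menu with $a\le\beta$, we have $(p^*-m(p^*))\cdot(a-\alpha(p^*))\le0$. So (5) gives optimality, and strict concavity gives uniqueness.

At $p^*$, define

$$\Psi(z)=\log\int\frac{e^{z\theta}}{Z(\theta)}-1-\hat g(z).$$

It is convex by Hölder's inequality and Lemma 1, and $p_j^*-m_j=\Psi(q_j)-\log\alpha_j$. Then (6) gives $\alpha_j=\min\{\beta_j,e^{\Psi(q_j)}\}$. Category $j$ has spare seats exactly when $\Psi(q_j)<\log\beta_j$. The set on which a convex function lies below a concave one is an interval. Q.E.D.

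**Proof of Proposition 2.** (1) Let $\rho,\sigma\ge0$ be the multipliers of $\sum_jp_j\le N\bar P$ and $p_N\le U_N$. With $m=p-c$, stationarity says that $\lambda_j=\rho+\sigma\mathbf 1_{\{j=N\}}\ge0$. For any feasible menu, complementary slackness gives $c\cdot(a-\alpha(p))\le0$ and $\lambda\cdot(\tilde p-p)\le0$. Now apply Lemma 5.

(2) Lowering $p_N$ strictly lowers the sales of every other category. So $p^*-N\eta e_N$ is feasible for small $\eta$. By strict concavity in sales, the price vectors that satisfy (Cap) and earn at least as much lie in a neighborhood of $p^*$ that shrinks with $\eta$. Hence an optimal price vector $p$ exists, and $p\to p^*$ as $\eta\to0$, uniformly over the admissible ceilings.

For small $\eta$, category $N$ has spare seats at $p$, and the direction $-e_N$ strictly relaxes every active constraint. The Mangasarian–Fromovitz condition then shows that $p$ is a KKT point, with $c_N=0$. Stationarity reads $H(p-c)=\alpha-\lambda$, while $Hm(p)=\alpha$. Therefore

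$$p-c=m(p)-H^{-1}\lambda.$$

The matrix $H^{-1}=(I-\Gamma)^{-1}\operatorname{diag}(\alpha)^{-1}$ is continuous in $p$ and has positive entries. Moreover,

$$(H^{-1}\lambda)_N=m_N(p)-p_N\to m_N(p^*)-p_N^*=0.$$

Since $\lambda\ge0$, it follows that $\lambda\to0$ and $p-c\to m(p^*)$. By the strict inequalities in Lemma 2, $p-c$ is quality-concave for small $\eta$. Q.E.D.

**Proof of Proposition 3.** Set $\mu=1$, $m=m(p^*)$ and $c=p^*-m\ge0$. Removing customers lowers sales, so $p^*$ remains feasible.

Take a feasible menu in the truncated market, with revenue $\mathcal R_K$. Delete its options with $t<c\cdot\ell$. Almost every customer's margin $t-c\cdot\ell$ weakly rises and is now nonnegative. Offer the reduced menu to all of $\Theta$. Its sales $a^+$ are finite, since only customers with $\max_jv_j\ge0$ buy. Writing $\mathcal R^+$ for its revenue, (5) and (6) give

$$\mathcal R_K-c\cdot\beta\le\mathcal R^+-c\cdot a^+\le R(p^*)-c\cdot\beta.$$

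Thus $\mathcal R_K\le R(p^*)$. It remains to bound the revenue that $p^*$ collects from $\theta<-K$.

Let $D=\sum_j\alpha_j(p^*)$. Summing the equations $\lambda_j=0$ gives $D=\int s_0g$. Since $g\le(m_N/q_N)\bar q$ and $\int s_0\bar q=1-s_0(1)\le1$, we obtain $m_N\ge q_ND$. For each $j$, total sales are at least those of category $j$ offered alone, so

$$D\ge\frac{\log(1+e^{q_j-p_j^*})}{q_j}\ge1-\frac{p_j^*}{q_j}.$$

As $p_j^*\ge m_j\ge m_N>0$, it follows that $p_j^*\ge q_N(1-p_j^*/q_j)\ge q_N-p_j^*$. Hence $p_j^*\ge q_N/2\ge1$. Because $xe^{-x}$ decreases for $x\ge1$,

$$\sum_jp_j^*\int_{-\infty}^{-K}s_j\,d\theta\le\sum_j\frac{p_j^*}{q_j}\,e^{-p_j^*-Kq_j}\le\frac N2\,e^{-(K+1/2)q_N}.$$

Restoring the unit of money gives the stated bound. Q.E.D.

**Proof of Proposition 4.** Take $c=0$ and $m=p$. Replacing negative prices by zero raises $g$ for every $\theta$. For $p\ge0$, we have $0\le g\le\sum_ke^{\theta q_k}$ and

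$$\frac{\partial R}{\partial p_j}=\int s_j(1+g-p_j)\,dF.$$

So optimal prices exist, satisfy $\int s_jd_j\,dF=0$ for $j=1,2,3$, and lie in a compact set that does not depend on $q_2,q_3\in[0,q_1]$.

Add the lottery $\frac12(e_2+e_3)$ at price $\frac12(p_2+p_3)-\delta$. Given $\theta$ and $J=2$, we have $w=(\delta-y_3/2)_+$ and $\ell_3=\frac12\mathbf 1_{\{y_3<2\delta\}}$. By (8), $y_3$ has density $s_3+O(y_3)$ near zero. Both $w$ and $\ell_3(1-e^{-y_3})$ thus have conditional mean $s_3\delta^2+O(\delta^3)$. The case $J=3$ is symmetric. The cases $J\in\{0,1\}$ and the terms in $\psi$ contribute $O(\delta^3)$. By Lemma 3, revenue changes by

$$2\delta^2\int s_2s_3(d_2+d_3)\,dF+O(\delta^3).$$

By compactness and continuity, it suffices to show that this integral is positive at every stationary $p$ when $q_2=q_3=0$.

In that case, $s_2$ and $s_3$ are constant multiples of $s_0$. Stationarity then gives $d_2=d_3$ and $\int s_0d_2\,dF=0$. Also $g=p_1s_1+b(1-s_1)$ for a constant $b$. If $p_1\le b$, then $g\ge p_1$ and $d_1<0$, which contradicts $\int s_1d_1\,dF=0$. So $p_1>b$, and $g$ is strictly increasing.

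Thus $d_2$ and $s_0$ are both strictly decreasing in $\theta$. They are therefore strictly positively correlated under the nondegenerate probability measure proportional to $s_0\,dF$, under which $d_2$ has mean zero. Hence $\int s_0^2d_2\,dF>0$, as required. Q.E.D.
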